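# On the Power of Example Order: Steering Backpropagation with Correct Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear model is trained online on noise-free data, its total squared error is bounded and its distance to the teacher never grows, whatever the examples and their order. For backpropagation, only local versions of this guarantee are known. Here we show that the global version fails. For two-layer linear networks in input dimension at least four, we determine exactly which initializations have a worst-case loss bound: those equivalent to one hidden neuron whose output weight dominates. From every initialization of rank at least two, correctly labeled examples can steer the network to any predictor, with arbitrarily small total training loss. Loss bounds also fail for leaky ReLU networks of arbitrary depth and width. When the first layer is narrow relative to the input, correct labels give an adversary as much control as arbitrary labels. For two-layer networks, reordering one epoch of an i.i.d. sample suffices.

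## 1 Introduction

Stochastic gradient descent (SGD) processes examples one at a time, and in continual or adversarial settings their order is not random. For linear regression a classical guarantee covers every order. If the labels come from a teacher $w^\star$, the inputs lie in the unit ball, and the step size is $\eta\le1$, then $\|w_t-w^\star\|$ never increases. Moreover, the sum of all squared prediction errors is at most $\|w_0-w^\star\|^2/\eta$. This is the noise-free case of the worst-case, or $H^\infty$, analysis of the Widrow–Hoff rule (Hassibi et al., 1994; Cesa-Bianchi et al., 1996).

Much work has extended this guarantee toward neural networks. Loss or regret bounds hold for exponentiated gradient (Kivinen & Warmuth, 1997), for single neurons with a matching loss (Helmbold et al., 1999), and for reparametrizations that imitate mirror descent (Amid & Warmuth, 2020; Ghai et al., 2022). A mistake bound holds for leaky ReLU networks with a frozen output layer (Brutzkus et al., 2018). For backpropagation through all layers, Hassibi et al. (1994) and Azizan & Hassibi (2019) obtain local guarantees, which rely on the linearization error being small.

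Negative results are more recent. Shumailov et al. (2021) showed experimentally that changing only the order of the training data can disrupt learning and implant backdoors. Barakat et al. (2026) construct a reparametrization on which online gradient descent has linear regret. Their adversary chooses the losses, however, and need not be consistent with a teacher.

To our knowledge, two basic questions have remained open. *Does backpropagation have a worst-case loss bound on noise-free data? If not, how much control does an adversary gain by choosing correctly labeled examples?* The difficulty is that such an adversary cannot choose the sign of an update. Every small step improves the prediction on the example presented.

**Our Contributions:** We study examples that the network already predicts almost correctly. With residual $s$, such an example moves the parameters by order $s$, in either direction, and costs only $s^2$. In the limit this gives a reversible control system that incurs no loss. We use it to prove the following.

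- For two-layer linear networks, we characterize the initializations that have a worst-case loss bound. Every initialization of rank at least two can be steered to any predictor, at any width and any step size (Sections 4 and 6).
- Leaky ReLU networks of arbitrary depth and width have no worst-case loss bound from small generic initializations. If the first layer is narrow, correct labels can reproduce the outcome of gradient flow on arbitrary labels (Section 7).
- For two-layer networks, a permutation of an i.i.d. sample can produce any target function in one epoch. Every example is predicted almost perfectly when it is used (Section 8).

Section 3 recalls how loss bounds follow from potentials, and Section 5 develops the tools for the negative results.

## 2 Preliminaries and Setup

We consider networks without biases,
$$f(\theta;x)=a^\top\sigma\big(W^{(L-1)}\cdots\sigma(W^{(1)}x)\big),\qquad \sigma(t)=\max(t,\rho t),\quad \rho\in[0,1].$$
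The case $\rho=1$ is a linear network. The first layer is $W=W^{(1)}\in\mathbb R^{d\to m}$, an $m\times d$ matrix with rows $W_i$. The teacher $f^\star$ is continuous, positively homogeneous and piecewise linear, and the residual is $r(\theta;x)=f(\theta;x)-f^\star(x)$. Given inputs $x_t$ in the unit ball, SGD with step size $\eta>0$ is
$$\theta_{t+1}=\theta_t-\eta\, r_t\nabla_\theta f(\theta_t;x_t),\qquad r_t=r(\theta_t;x_t).$$
Any value of $\sigma'(0)$ in $[\rho,1]$ may be used. The *cumulative loss* is $\sum_t r_t^2$. Its supremum over all finite input sequences is denoted $\mathcal L_\eta(\theta_0)$. The adversary knows $\theta_0$, $\eta$ and $f^\star$, but cannot change a label.

A pair $(\theta,x)$ is *regular* if $f^\star$ is linear near $x$ and, when $\rho<1$, no hidden pre-activation vanishes. Near a regular pair, $r$ is polynomial in $\theta$ and linear in $x$.

**Notation.** We write $V_x(\theta)=\nabla_\theta f(\theta;x)$, and $e_i$ for the standard basis vectors. "Almost every" refers to Lebesgue measure. For a two-layer linear network the predictor is $w=W^\top a$ and the teacher is $f^\star(x)=w^\star\cdot x$. We then set
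$$Z=[W,\ a],\qquad B_u=\begin{pmatrix}0&u\\u^\top&0\end{pmatrix},\qquad \Delta=w-w^\star,\qquad K=\|a\|^2I+W^\top W.$$
Thus $V_x=ZB_x$, the derivative of $w$ along $V_x$ is $Kx$, and SGD reads
$$Z_{t+1}=Z_t(I+B_{u_t}),\qquad u_t=-\eta(\Delta_t\cdot x_t)x_t.\tag{1}$$
If $Z_0=Q\tilde Z_0$ with $Q^\top Q=I$, then $Z_t=Q\tilde Z_t$ and the two runs have the same predictors. So the width can always be reduced to $\operatorname{rank}Z_0$.

## 3 Background: Loss Bounds from a Potential

Consider the small-step limit $\dot\theta=-r\nabla_\theta f$. Suppose that functions $\Phi$ and $g$ satisfy
$$\nabla\Phi(\theta)\cdot\nabla_\theta f(\theta;x)=g(\theta)\,r(\theta;x)\quad\text{for all }x.\tag{2}$$
Then $\dot\Phi=-gr^2$. If $\Phi$ is bounded below and $g$ is bounded below by a positive constant, the cumulative loss is bounded. For linear regression $\Phi=\frac12\|w-w^\star\|^2$ and $g=1$. For mirror descent $\Phi$ is the Bregman divergence to the teacher, and again $g=1$.

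A fully connected linear network does not follow mirror descent. Azulay et al. (2021) showed that a single hidden neuron does so after a state-dependent change of time; see also Vega et al. (2026). The Bregman divergence of their potential satisfies (2), with $g$ equal to the speed of the new clock. On noise-free data this change of time is harmless, because it only reweights the nonnegative terms $r^2$.

## 4 A Single Linear Neuron

We begin with $\operatorname{rank}Z_0=1$, so that effectively $f=\alpha\,v\cdot x$ with $\alpha\in\mathbb R$. Gradient flow conserves the imbalance $\delta=\|a\|^2-\|W\|_F^2=\alpha^2-\|v\|^2$ (Du et al., 2018). Equation (2) holds with
$$\Phi=\tfrac13\alpha^3-w^\star\cdot v,\qquad g=\alpha.$$
For $\delta\ge0$ and $\alpha>0$, this is the Bregman divergence above, up to normalization. The imbalance determines whether $g$ can change sign.

**Theorem 1.** *Consider a two-layer linear network with $d\ge2$ and $\operatorname{rank}Z_0=1$.*

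*(a) Suppose $\delta_0>0$. Let $s=\max(\|a_0\|,\|w^\star\|^{1/2})$ and $\eta\le\delta_0/(60s^4)$. Then for every input sequence,*
$$\sup_t\|w_t\|\le9s^2,\qquad \sum_t r_t^2\le\frac{6s^3}{\eta\sqrt{\delta_0}}.$$

*(b) Suppose $\delta_0\le0$. Then there is a linear teacher for which $\mathcal L_\eta(\theta_0)=\infty$ for every $\eta>0$.*

See Appendix A for the proof. Part (a) shows that failure of the mirror descent structure does not, by itself, rule out a loss bound on noise-free data.

## 5 Moving Without Loss

Call a regular pair $(\theta,x)$ *free* if $r(\theta;x)=0$ and $\nabla_xr(\theta;x)\ne0$. A *free field* is a vector field $\theta\mapsto V_{\xi(\theta)}(\theta)$, where $\xi$ is smooth on an open set and every pair $(\theta,\xi(\theta))$ is free. We use two kinds of curves.

- A *free arc* is an integral curve of a free field, run forward or backward for a finite time. Its cost is zero.
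- A *paid arc* solves $\dot\theta=-r(\theta;x(\tau))V_{x(\tau)}(\theta)$ on a compact interval, with $x(\tau)$ smooth and all pairs regular. Its cost is $\int r^2\,d\tau$.

The inputs in these definitions may have any norm.

**Lemma 1.** *Suppose finitely many free and paid arcs, of total cost $c$, lead from $\theta_0$ to $\theta'$. For all $\eta,\varepsilon>0$, some input sequence in the unit ball takes SGD from $\theta_0$ to within $\varepsilon$ of $\theta'$, with cumulative loss within $\varepsilon$ of $c/\eta$.*

Let $\mathcal O(\theta)$ be the set of points joined to $\theta$ by finitely many free arcs. These *orbits* partition the parameter space. A paid arc with both ends in one orbit can be closed into a loop and repeated. Hence Lemma 1 gives
$$\text{a paid arc of positive cost has both ends in }\mathcal O(\theta_0)\ \Longrightarrow\ \mathcal L_\eta(\theta_0)=\infty\text{ for all }\eta>0.\tag{3}$$
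A potential as in (2) is constant on orbits, so when $g>0$ it excludes such arcs. This alternative between an integrating factor and accessibility parallels Carathéodory's (1909) treatment of entropy.

The orbit theorem (Sussmann, 1973) states that the orbits of any family of smooth, locally defined vector fields are immersed submanifolds, to which those fields are tangent. Let $T_\theta$ be the tangent space of $\mathcal O(\theta)$ at $\theta$. Call a smooth field on an open set *admissible* if its value at each $\theta$ lies in $T_\theta$.

**Lemma 2.** *If $(\theta,x)$ is free, then $V_x(\theta)\in T_\theta$. Lie brackets of admissible fields are admissible. An integral curve of an admissible field stays in one orbit.*

The last lemma allows us to ignore small sets of degenerate parameters.

**Lemma 3.** *Let $\mathcal N$ be a semialgebraic set of codimension at least two. Let $Y_\lambda(\theta)$ be smooth on an open set of pairs $(\theta,\lambda)$, with $\lambda$ finite-dimensional. Suppose $Y_\lambda(\theta)\in T_\theta$ whenever $\theta\notin\mathcal N$. Then for almost every $\theta_0$, every point reached from $\theta_0$ by finitely many arcs of the fields $\pm Y_\lambda$ lies in the closure of $\mathcal O(\theta_0)$.*

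Appendix B proves the three lemmas.

## 6 Two-Layer Linear Networks

**Previous Results:** Li et al. (2022) and Marcotte et al. (2023) use Lie brackets of the fields $V_x$ to study mirror descent representations and conservation laws. They allow all these fields, which corresponds to arbitrary labels. In linear regression, Evron et al. (2022) use long sequences of nearly aligned, jointly realizable tasks to cause forgetting. There the distance to the teacher still cannot increase.

**Our Results:** A second hidden neuron removes every restriction on the predictor. To see the mechanism, suppose that $w^\star$ and the rows of $W$ are linearly independent. For any $z\in\mathbb R^m$, there is then a free input with $Wx=z$ and $w^\star\cdot x=a\cdot z$. Along its field, the overlap $q=Ww^\star$ satisfies
$$\dot a=z,\qquad \dot q=a\,(a\cdot\dot a).$$
For $m=1$ this conserves $\frac13a^3-q$. For $m\ge2$, increase $\|a\|$ from $s_1$ to $s_2$ along a unit vector $n$, turn to another direction $n'$, decrease the norm, and turn back. This restores $a$ but changes $q$ by $\frac13(s_2^3-s_1^3)(n-n')$. The next theorem extends this local observation to a global statement at every width.

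**Theorem 2.** *Consider a two-layer linear network with $d\ge4$ and $\operatorname{rank}Z_0\ge2$. Let $w^\star\notin\{0,w_0\}$ and $\eta>0$.*

*(a) For every $w'\in\mathbb R^d$ and $\varepsilon>0$, some finite input sequence gives a final predictor within $\varepsilon$ of $w'$, with cumulative loss at most $\varepsilon$.*

*(b) $\mathcal L_\eta(\theta_0)=\infty$.*

See Appendix C for the proof. The theorem applies however wide the network is, and however close $w_0$ is to the teacher. With Theorem 1 it gives an exact characterization.

**Corollary 1.** *Let $d\ge4$ and $Z_0\ne0$. The following are equivalent.*

1. *For every linear teacher there is $\eta>0$ with $\mathcal L_\eta(\theta_0)<\infty$.*
2. *$\operatorname{rank}Z_0=1$ and $\|a_0\|>\|W_0\|_F$.*

## 7 Leaky ReLU Networks

In this section all hidden widths are at least two. We assume either that $0<\rho<1$ and $L\ge2$ is arbitrary, or that $\rho=0$ and $L=2$. Such networks represent every linear teacher, since $\sigma(t)-\sigma(-t)=(1+\rho)t$.

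### 7.1 Wide Networks

**Theorem 3.** *Let $d\ge4$, $m\ge3$ and $f^\star(x)=w^\star\cdot x$ with $w^\star\ne0$. For almost every $\theta_0$ whose residual takes both signs on each hyperplane $W_i^\perp$, we have $\mathcal L_\eta(\theta_0)=\infty$ for all $\eta>0$.*

See Appendix D for the proof. The sign condition holds whenever
$$\sup_{\|x\|\le1}|f(\theta_0;x)|<\min_i\operatorname{dist}(w^\star,\mathbb RW_i).$$
It therefore holds for a generic initialization of sufficiently small scale.

### 7.2 A Narrow First Layer

Call $\theta'$ *reachable with arbitrary labels* if it is joined to $\theta_0$ by finitely many arcs of fields $\pm V_x$, along which no hidden pre-activation at $x$ vanishes. This describes gradient flow on a succession of arbitrarily labeled examples.

**Theorem 4.** *Let $f^\star(x)=\varphi^\star(Ux)$ take both signs, where $U\in\mathbb R^{k\times d}$ has rank $k$. Let $m\ge4$ and $d\ge m+k+1$. For almost every $\theta_0$, the following hold for all $\eta,\varepsilon>0$.*

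*(a) If $\theta'$ is reachable with arbitrary labels, some correctly labeled sequence takes SGD to within $\varepsilon$ of $\theta'$, with cumulative loss at most $\varepsilon$.*

*(b) If $L=2$ and initially $|a_i|<\|W_i\|$ for all $i$, then every function represented by the architecture is computed by some $\theta'$ for which the conclusion of (a) holds.*

See Appendix E for the proof. The teacher may itself be a deep network with $k$ first-layer neurons. The proof uses inputs with equal features and different labels, an idea familiar from clean-label poisoning (Shafahi et al., 2018). The main step is to undo the changes that these inputs cause in the first layer.

## 8 Reordering a Single Epoch

We now restrict the adversary to permuting a random training set. Every example must be used exactly once.

**Theorem 5.** *Let $\mu$ be a distribution whose support is the unit ball. Consider either a two-layer linear network with $m\ge2$, $d\ge4$ and $w^\star\neq 0$, or the setting of Theorem 4(b). For almost every such $\theta_0$, every function $f'$ represented by the architecture, and every $\varepsilon>0$, there is $\Lambda_0$ with the following property.*

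*Fix $\Lambda\ge\Lambda_0$, draw $N$ i.i.d. inputs from $\mu$, and let $\eta=\Lambda/N$. With probability tending to one as $N\to\infty$, the sample has an ordering for which one epoch of SGD satisfies*
$$\sup_{\|x\|\le1}|f(\theta_N;x)-f'(x)|\le\varepsilon,\qquad \max_{t<N}|r_t|\le\varepsilon.$$

See Appendix F for the proof. Part of the sample steers the network along a path on which the residual of every nonzero input changes sign. Each remaining example is presented when its residual crosses zero, so it has almost no effect.

## 9 Conclusion

The worst-case guarantee of the Widrow–Hoff rule does not extend to backpropagation. Among two-layer linear networks with $d\ge4$, it survives only for one effective neuron with positive imbalance. With two neurons, the order of correctly labeled examples can determine the learned function while the observed training loss stays near zero.

Our results concern the square loss, networks without biases, and an adversary who knows the initialization. We do not bound the sequence length in terms of the dimension. For wide nonlinear networks we prove unbounded loss, but not steering to arbitrary targets. These quantitative and global extensions remain open, as does the classification for $d\le3$.

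## Appendix A: Proof of Theorem 1

Reduce to width one. After flipping the signs of $\alpha$ and $v$, assume $\alpha_0\ge0$. With $z=v\cdot x$, one step is $\alpha'=\alpha-\eta rz$ and $v'=v-\eta r\alpha x$. Expanding gives
$$\Phi'-\Phi=-\eta\alpha r^2+\eta^2r^2\alpha z^2-\tfrac13\eta^3r^3z^3,\qquad \delta'-\delta=\eta^2r^2\big(z^2-\alpha^2\|x\|^2\big).\tag{4}$$

**Part (a).** Since $\delta_0\le s^2$, we have $\eta s^2\le1/60$. Also $\Phi_0\le\frac43s^3$. We prove by induction that
$$\alpha_t>0,\qquad \delta_t\ge\delta_0/2,\qquad \Phi_t+\tfrac\eta2\textstyle\sum_{j<t}\alpha_jr_j^2\le\Phi_0.$$
Assume this through time $t$. Then $\|v_t\|\le\alpha_t$, so $\frac13\alpha_t^3-s^2\alpha_t\le\frac43s^3$. This gives $\alpha_t\le3s$, hence $\|w_t\|\le9s^2$ and $|r_t|\le10s^2$.

In particular $\eta|r_t|\le1/6$ and $\eta z_t^2\le3/20$. Therefore $\alpha_{t+1}>0$, and (4) gives $\Phi_{t+1}\le\Phi_t-\frac\eta2\alpha_tr_t^2$.

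Next, $\delta_{t+1}\ge\delta_0/2-900\eta^2s^6\ge\delta_0/4>0$. It follows that
$$\Phi_{t+1}\ge\tfrac13\alpha_{t+1}^3-s^2\alpha_{t+1}\ge-\tfrac23s^3,\qquad\text{so}\qquad \eta\textstyle\sum_{j\le t}\alpha_jr_j^2\le4s^3.$$
Summing the second identity in (4) now gives $\delta_{t+1}\ge\delta_0-12\eta s^4\ge\delta_0/2$. This completes the induction. The loss bound follows from $\alpha_j\ge\sqrt{\delta_0/2}$.

**Part (b).** Here $v_0\ne0$. Choose $w^\star\perp v_0$ with $\|w^\star\|>\alpha_0^2$, and put $q=w^\star\cdot v$.

If $\delta_0=0$, first present a very small multiple of $w^\star$. This leaves $\alpha$ unchanged, makes $\delta$ negative by (4), and makes $q$ small and positive. We may therefore assume $\delta<0$ and $0\le q\le\alpha_0^3/3$.

Free and paid arcs conserve $\delta$. The vectors $v$ and $w^\star$ are independent as long as
$$q^2<\|w^\star\|^2(\alpha^2-\delta).\tag{5}$$
In this region we can prescribe $(v\cdot x,\,w^\star\cdot x)$ by a smooth choice of $x$. We use two choices.

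- The choice $(1,\alpha)$ gives a free field with $\dot\alpha=1$ and $\dot\Phi=0$.
- The choice $(0,1)$ gives a paid arc with $r=-1$, $\dot\alpha=0$ and $\dot\Phi=-\alpha$.

Use the second to reach $\Phi=0$, and then the first to reach $\alpha=q=0$. Throughout, $|q|\le|\alpha|^3/3$ and $|\alpha|\le\alpha_0$, so (5) holds.

Now fix a small $b>0$. Move freely to $\alpha=b$ and follow the paid arc for time one. Move freely to $\alpha=-b$ and follow the paid arc for time one again. Finally, move freely to $\alpha=0$.

For small $b$, condition (5) holds throughout. The two changes in $\Phi$ cancel, so we return to $\alpha=q=0$ at cost $2$. This can be repeated indefinitely, and Lemma 1 finishes the proof. ∎

## Appendix B: Proofs of Lemmas 1–3

**Lemma 1.** It suffices to approximate one arc, with an error that tends to zero as the number of steps grows and the initial error tends to zero. The approximations can then be concatenated.

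Consider a free arc of signed duration $T$. By homogeneity, multiplying $\xi$ by a positive constant only rescales time. So assume $\|\xi\|\le1/2$ on a compact neighborhood of the arc. Define
$$\xi(\theta,s)=\xi(\theta)+s\,\frac{\nabla_xr}{\|\nabla_xr\|^2},\tag{6}$$
where the gradient is evaluated at $(\theta,\xi(\theta))$. For all small $s$, uniformly on this neighborhood, the input (6) is regular, lies in the unit ball, and has residual exactly $s$.

Take $n$ steps with $x_t=\xi(\theta_t,-T/(\eta n))$. Then
$$\theta_{t+1}=\theta_t+\tfrac Tn V_{\xi(\theta_t)}(\theta_t)+O(n^{-2}).$$
By Grönwall's inequality, the final error is at most a constant times the initial error, plus $O(1/n)$. The cumulative loss is $T^2/(\eta^2n)$.

For a paid arc of duration $T$, use the inputs $\sqrt{T/(\eta n)}\;x(tT/n)$, which lie in the unit ball for large $n$. By homogeneity, SGD is Euler's method for the arc with step $T/n$. It converges to the arc, and its cumulative loss converges to $\eta^{-1}\int r^2d\tau$. ∎

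**Lemma 2.** A free pair $(\theta,x)$ extends to a free field by setting $\xi(\theta')=x-r(\theta';x)\nabla_xr/\|\nabla_xr\|^2$. This proves the first claim.

A smooth field tangent to an immersed submanifold restricts to a smooth field on it, and restriction commutes with brackets. This proves the second claim.

By uniqueness for ODEs, an integral curve of an admissible field agrees, near each time, with an integral curve inside the current orbit. The orbit is thus locally constant along the curve, and hence constant. ∎

**Lemma 3.** Replace $\mathcal N$ by its closure, which has the same dimension. Fix a finite list of rational values of $\lambda$ and rational signed durations.

The initial points whose trajectory meets $\mathcal N$ during a given arc lie in the image of a subset of $\mathcal N\times\mathbb R$ under the smooth backward flow. Since $\dim\mathcal N+1$ is smaller than the number of parameters, this image is null. Remove these null sets for all of the countably many lists.

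For every remaining $\theta_0$, each such trajectory avoids $\mathcal N$, and so stays in $\mathcal O(\theta_0)$ by Lemma 2. Any other trajectory is a limit of these, by continuous dependence on the values of $\lambda$ and the durations. ∎

## Appendix C: Proof of Theorem 2

Steps 1–3 prove the theorem for almost every initialization of any width $m\ge2$. Step 4 removes the exceptional set.

**Step 1: two brackets.** Work where $w$ and $w^\star$ are linearly independent. There $\Delta\ne0$ and $K\succ0$. For a skew-symmetric $R$, let $U_R=Z\operatorname{diag}(R,0)$. The derivative of $\Delta$ is $Kx$ along $V_x$, and $-Rw$ along $U_R$.

For matrix-valued functions $A$ and $C$ of $Z$,
$$[ZA,ZC]=Z\big(AC-CA+\partial_{ZA}C-\partial_{ZC}A\big),\tag{7}$$
where $\partial$ is the directional derivative.

Let $x(Z)$ and $y(Z)$ be smooth and orthogonal to $\Delta$, so that $V_x$ and $V_y$ are free fields. By (7),
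$$[V_x,V_y]=U_{xy^\top-yx^\top}+V_{\partial_{V_x}y-\partial_{V_y}x}.$$
Differentiating $\Delta\cdot x=\Delta\cdot y=0$ gives
$$\Delta\cdot(\partial_{V_x}y-\partial_{V_y}x)=-y^\top Kx+x^\top Ky=0.$$
The last field in the bracket is therefore free. Orthogonal projection extends any prescribed vectors in $\Delta^\perp$ to such functions $x,y$. We conclude that
$$U_R(\theta)\in T_\theta\quad\text{whenever }R\Delta=0.\tag{8}$$

Now take smooth $R(Z)$ and $z(Z)$ with $R\Delta=0$ and $z\perp\Delta$. Their values at one point can again be prescribed. The fields $U_R$ and $V_z$ are admissible, and
$$[U_R,V_z]=V_{Rz}+V_{\partial_{U_R}z}-U_{\partial_{V_z}R}.$$
Differentiating the two constraints gives
$$\Delta\cdot\partial_{U_R}z=z^\top Rw,\qquad (\partial_{V_z}R)\Delta=-RKz.$$
Suppose that at the point $\theta$,
$$RKz=0\quad\text{and}\quad z^\top Rw\ne0.\tag{9}$$
The first term of the bracket lies in $T_\theta$ because $Rz\perp\Delta$, and the third does by (8). So the second does too, and its input is not orthogonal to $\Delta$. Since $V_x$ is linear in $x$, we get $V_x(\theta)\in T_\theta$ for all $x\in\mathbb R^d$.

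**Step 2: condition (9) can be met outside codimension two.** Let $p_1$ be the normalized projection of $w$ onto $\Delta^\perp$, and let $E=\{w,w^\star\}^\perp$. Then $\Delta^\perp=\mathbb Rp_1\oplus E$ and $\dim E\ge2$.

Let $K_\perp$ be the compression of $K$ to $\Delta^\perp$. Its Schur complement on $E$ is $S=K_{EE}-K_{E1}K_{1E}/K_{11}$, and $S^{-1}$ is the $E$-block of $K_\perp^{-1}$.

If $S$ is not a multiple of the identity, there are orthonormal $p_2,p_3\in E$ with $p_2^\top S^{-1}p_3\ne0$. Put $R=p_2p_1^\top-p_1p_2^\top$ and $z=K_\perp^{-1}p_3$. Then
$$RKz=Rp_3=0,\qquad z^\top Rw=(p_1\cdot w)\,p_2^\top S^{-1}p_3\ne0,$$
which is (9).

It remains to bound the semialgebraic exceptional set. The set $\{a=0\}$ has codimension $m$, and $\{a\ne0,\ w\in\mathbb Rw^\star\}$ has codimension $d-1$.

Elsewhere, fix $a$ and $w$. In an orthonormal basis beginning with $a/\|a\|$, the first row of $W$ is $w^\top/\|a\|$. The remaining rows form an arbitrary matrix $Y\in\mathbb R^{(m-1)\times d}$. Writing $y_1=Yp_1$ and $Y_E=Y|_E$, we have
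$$S=\|a\|^2I+Y_E^\top MY_E,\qquad M=I-y_1y_1^\top/K_{11}.$$
Here $M\succ0$ because $K_{11}>\|y_1\|^2$, and $M$ does not depend on $Y_E$.

If $S$ is scalar, the first two columns $b,c$ of $M^{1/2}Y_E$ satisfy $\|b\|^2=\|c\|^2$ and $b\cdot c=0$. Away from $b=c=0$, these two equations have independent gradients. The point $b=c=0$ has codimension $2(m-1)\ge2$. So the exceptional set has codimension at least two.

**Step 3: generic initializations.** The flows of the constant-input fields $V_x$ multiply $Z$ by the Lorentz boosts $\exp(B_u)$. These generate $SO_0(d,1)$. By Lemma 3, for almost every $Z_0$, the closure of $\mathcal O(Z_0)$ contains $Z_0\,SO_0(d,1)$.

The predictors of $Z_0\,SO_0(d,1)$ form a connected set, which is rotation invariant because the group contains $SO(d)$.

This set is unbounded. Indeed, along a boost in a unit direction $x$,
$$w(\tau)\cdot x=\tfrac14e^{2\tau}\|W_0x+a_0\|^2-\tfrac14e^{-2\tau}\|W_0x-a_0\|^2.$$

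It also approaches zero. The solution of $\dot Z=-ZB_w$ stays in $Z_0\,SO_0(d,1)$ and satisfies $\frac{d}{d\tau}\|Z\|_F^2=-4\|w\|^2$. It therefore exists for all positive times, and $\int\|w\|^2d\tau<\infty$.

Hence the predictors of $\mathcal O(Z_0)$ are dense in $\mathbb R^d$, and Lemma 1 gives (a).

For (b), take $Z_0$ outside the closure of the exceptional set, and choose $x$ with $\Delta_0\cdot x\ne0$. The field $-rV_x$ is admissible near $Z_0$. A short paid arc thus stays in $\mathcal O(Z_0)$, and (3) applies.

**Step 4: every initialization of rank at least two.** Reduce the width so that $Z_0$ has full row rank. We show that the parameters reachable with cumulative loss below $\varepsilon/2$ contain an open set. That set contains a point covered by Step 3, which proves the theorem.

Let $\Pi_n(u_0,\dots,u_{n-1})=\prod_t(I+B_{u_t})$. The real Zariski closures of the images of the maps $\Pi_n$ are irreducible and increasing. They therefore stabilize at a set $\mathcal M$, which is closed under multiplication.

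If $G\in\mathcal M$ is invertible, then $G\mathcal M\subseteq\mathcal M$ is an algebraic set of the same dimension, so $G\mathcal M=\mathcal M$. The invertible elements of $\mathcal M$ thus form a closed matrix group.

This group contains $\exp(B_u)=\lim_n(I+B_u/n)^n$. Index the last coordinate by $0$, and let $E_{ij}$ denote matrix units. For $|s|<1$,
$$I+sB_{e_j}=\exp\big(\operatorname{artanh}(s)B_{e_j}\big)\exp\big(\tfrac12\log(1-s^2)(E_{jj}+E_{00})\big).$$
So its Lie algebra contains every $E_{i0}+E_{0i}$ and every $E_{jj}+E_{00}$. For $j\ne i$,
$$[E_{jj}+E_{00},\,E_{i0}+E_{0i}]=E_{0i}-E_{i0}.$$
It therefore contains all $E_{i0}$ and $E_{0i}$, which generate $\mathfrak{sl}_{d+1}$. It also contains a matrix of nonzero trace. Hence $\mathcal M$ is the whole matrix space.

For some $n$, then, the entries of $\Pi_n$ are algebraically independent. By the Jacobian criterion, $\Pi_n$ is a submersion on a dense open set.

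Finally, the map $(x_t)_{t<n}\mapsto(u_t)_{t<n}$ defined by (1) has a block triangular Jacobian. Its diagonal blocks $-\eta\big((\Delta_t\cdot x_t)I+x_t\Delta_t^\top\big)$ are invertible when $\Delta_t\cdot x_t\ne0$. This holds near the sequence $x_t=c\Delta_0$ for small $c>0$, and the cumulative loss there is below $\varepsilon/2$.

The attainable sequences $(u_t)$ thus contain an open set, and so do their images under $\Pi_n$. The linear map $G\mapsto Z_0G$ is onto, hence open. ∎

## Appendix D: Proof of Theorem 3

Write $\theta=(W,\vartheta)$ and $f=h(Wx)$, where $h(z)=\varphi(\sigma(z))$ and $\varphi$ is the upper network with parameters $\vartheta$. Let $\beta=\nabla\varphi(\sigma(z))$. At regular pairs,
$$V_x=\big(\nabla h(z)\,x^\top,\ \nabla_\vartheta h(z)\big),\qquad z=Wx,\qquad \partial_ih=\beta_i\sigma'(z_i).\tag{10}$$
A *pattern* is a choice of slope in $\{\rho,1\}$ for each hidden neuron. For a fixed pattern, the output and all pre-activations are linear forms in the input, with coefficients polynomial in $\theta$.

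**Lemma 4.** *Suppose $r(\theta;x)=0$, $W_i\cdot x=0$, and no other hidden pre-activation vanishes. Suppose also that $\beta_i\ne0$, that $f^\star$ is linear near $x$, and that $r$ is not identically zero on $W_i^\perp$ near $x$. Then $(e_ix^\top,0)\in T_\theta$.*

*Proof.* Near $x$, the residual is a linear form on each side of $W_i^\perp$. The two forms have the same nonzero restriction to $W_i^\perp$. So free inputs approach $x$ from both sides, and both limits of their gradients lie in $T_\theta$. By (10), the limits differ by $(1-\rho)\beta_i(e_ix^\top,0)$. ∎

**Step 1: genericity.** We require that all entries of $\beta$ be nonzero for every pattern. We also require that $W_i,W_j,n,\ell$ be linearly independent whenever $i\ne j$, $n$ is the form of a third hidden neuron, and $\ell$ is a residual form. The patterns for $n$ and $\ell$ are arbitrary.

These conditions fail only on a proper algebraic set. For the second, write $n=W^\top c$ and $\ell=W^\top c'-w^\star$. Since $m\ge3$, generic upper weights give $c\notin\operatorname{span}(e_i,e_j)$. Since $d\ge4$, we can choose $W$ so that $W_i,W_j,n,w^\star$ are independent. Scaling $W$ down then makes $W_i,W_j,n,\ell$ independent.

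Let $\Omega$ be the open set where these conditions and the sign condition of the theorem hold. Assume $\theta_0\in\Omega$.

**Step 2: each neuron can be rotated.** Fix $\theta\in\Omega$ and $i$. Let $X$ be the set of zeros of $r$ in $W_i^\perp$ at which no other hidden pre-activation vanishes. Lemma 4 applies to every point of $X$. By Step 1, the remaining zeros lie in finitely many subspaces of codimension two in $W_i^\perp$.

We claim that $X$ spans $W_i^\perp$. Otherwise $X$ lies in a hyperplane $H$ of $W_i^\perp$. Each side of $H$ remains connected after those subspaces are removed, so $r$ has constant sign on what remains of each side. The two signs are opposite by hypothesis. Hence $r$ vanishes on $H$, and $H=\{W_i,\ell\}^\perp$ for some residual form $\ell$.

Take $j\ne i$. By Step 1, $W_j$ does not vanish on $H$, and at a generic point of $H\cap W_j^\perp$ no third pre-activation vanishes. On the two sides of $W_j^\perp$ near this point, the residual forms both vanish on $H$. They differ by $(1-\rho)\beta_jW_j$, which is a contradiction.

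Thus $(e_ix^\top,0)\in T_\theta$ for all $x\perp W_i$. In particular, $(WR,0)$ is admissible on $\Omega$ for every skew-symmetric $R$.

**Step 3: a paid arc inside the orbit.** The proof of Lemma 4 supplies a free pair $(\theta_0,x)$ with $x\ne0$. Choose a rotation $Q$ near the identity with $w^\star\cdot Q^\top x\ne w^\star\cdot x$.

Let $(W(\tau),\vartheta(\tau))$ be a short free arc from $\theta_0$, with inputs $\xi(\tau)$ and $\xi(0)=x$. By Step 2 and Lemma 2, the rotated curve $(W(\tau)Q,\vartheta(\tau))$ lies in $\mathcal O(\theta_0)$.

By (10), its velocity is the gradient at the input $Q^\top\xi(\tau)$. The residual of that input is $w^\star\cdot(\xi-Q^\top\xi)$, which is nonzero on a short arc. After reparametrization, and reversal if necessary, the rotated curve is a paid arc of positive cost. Now apply (3). ∎

## Appendix E: Proof of Theorem 4

We keep the notation of Appendix D. Call $\theta$ *good* if the following hold.

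1. The rows of $W$ and $U$ together are linearly independent.
2. $\beta\ne0$ for every pattern.
3. For each $i$ there are $j\ne i$ and $z^\circ\in\mathbb R^m$ with $z^\circ_i=z^\circ_j=0$, at which all other hidden pre-activations are nonzero and $h(z^\circ)\beta_i\beta_j\ne0$. When $L=2$, this is required only if $a_i\ne0$.

**Step 1: the other parameters have codimension at least two.** All these conditions are semialgebraic. Condition 1 fails in codimension $d-k-m+1\ge2$.

If $L=2$, then $\beta=a$. Since $m\ge4$, conditions 2 and 3 hold whenever at most one entry of $a$ vanishes.

Now let $L\ge3$. Here $\sigma$ is a bijection, so we work with $v=\sigma(z)$. For each pattern, the output and each deeper pre-activation are linear forms in $v$. Such a form starts with a row of one weight matrix, and is multiplied successively by invertible diagonal matrices and by lower weight matrices.

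The starting row vanishes in codimension at least two. A fixed nonzero row times a weight matrix is a surjective linear function of that matrix. Since all widths are at least two, it follows that two coefficients of such a form vanish together only in codimension at least two. Remove these sets.

Condition 2 now holds. Fix $i\ne j$ and let $S=\{v:v_i=v_j=0\}$. Since $m\ge4$, none of the forms vanishes identically on $S$. So generic points of $S$ satisfy all of condition 3, except possibly $\beta_i\beta_j\ne0$.

Write $\beta=W^{(2)\top}b$. Let $\vartheta'$ consist of the upper parameters other than columns $i$ and $j$ of $W^{(2)}$. At a point of $S$, the upper pattern and the vector $b$ depend only on $\vartheta'$. At a generic point $b\ne0$. So for each $\vartheta'$, failure of condition 3 has codimension at least one in those two columns.

For generic $\vartheta'$ we can do better. Take distinct $l,l'\notin\{i,j\}$, and put
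$$v=W^{(2)}_{1l'}e_l-W^{(2)}_{1l}e_{l'}\in S.$$
The first pre-activation of the second layer vanishes at $v$. Outside a proper algebraic set of $\vartheta'$, it changes sign on $S$ there, every other upper pre-activation is nonzero, and every entry of $b$ is nonzero.

The vectors $b$ on the two sides differ by a factor $\rho$ in just one entry, so they are independent. Failure of condition 3 on both sides then requires two independent linear equations in the two columns. The failure set thus has fibers of codimension at least two over generic $\vartheta'$, and at least one over the rest. This proves the claim.

**Step 2: each neuron can be rotated.** Let $\theta$ be good, and take $i,j,z^\circ$ from condition 3. By condition 1, the pair $(z,u)=(Wx,Ux)$ can be chosen freely.

The teacher is homogeneous and takes both signs. So there is $u^\circ$ with $\varphi^\star(u^\circ)=h(z^\circ)$, near which $\varphi^\star(u)=\gamma\cdot u$ for some $\gamma\ne0$.

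Lemma 4 applies to every input whose pair $(z,u)$ is near $(z^\circ,u^\circ)$ and satisfies $z_i=0$, $z_j\ne0$ and $\gamma\cdot u=h(z)$. Within $\{z_i=0\}$, these pairs contain open pieces of the two hyperplanes
$$\gamma\cdot u=c\,\beta_jz_j+\sum_{l\ne i,j}\beta_l\sigma'(z_l^\circ)z_l,\qquad c\in\{\rho,1\}.$$
The hyperplanes are distinct because $\gamma\ne0$ and $\beta_j\ne0$. They therefore span $\{z_i=0\}$, and the corresponding inputs span $W_i^\perp$. Hence
$$(e_ix^\top,0)\in T_\theta\quad\text{for all }x\perp W_i.\tag{11}$$

**Step 3: all gradients are tangent to the orbit.** Let $x$ be an input at which no hidden pre-activation vanishes, and put $z=Wx$. First suppose $h(z)\ne0$. As in Step 2, there is a free input $x'$ with $Wx'=z$. By (10),
$$V_x-V_{x'}=\big(\nabla h(z)(x-x')^\top,\ 0\big),\qquad x-x'\in\ker W.$$
This difference lies in $T_\theta$ by (11). When $L=2$, rows with $a_i=0$ contribute nothing. So $V_x\in T_\theta$.

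If $\rho>0$, condition 2 lets us extend this to $h(z)=0$ by continuity.

If $L=2$, define
$$N_i=\big(a_ie_iW_i^\top/\|W_i\|^2,\ e_i\big),\qquad Y_{i,x}=\big(a_ie_ix^\top,\ (W_i\cdot x)e_i\big).$$
Modulo the vectors in (11), $V_x$ equals $\sum_i\sigma(z_i)N_i$. Positive vectors $z$ with $a\cdot z\ne0$ span $\mathbb R^m$, so each $N_i$ lies in $T_\theta$. Using (11) again, each $Y_{i,x}$ lies in $T_\theta$. So does $V_x=\sum_i\sigma'(z_i)Y_{i,x}$, including when $\rho=0$.

Lemmas 3 and 1 now prove (a).

**Step 4: part (b).** Apply Lemma 3 to the fields $\sum_iY_{i,x_i}$. Their flows act on each pair $(W_i,a_i)$ by independent Lorentz boosts. The group $SO_0(d,1)$ is transitive on each hyperboloid $\|W_i\|^2-a_i^2=c_i>0$. On that hyperboloid, the direction of $W_i$ and the real number $a_i\|W_i\|$ are arbitrary. Every function of the architecture is therefore computed by a point in the closure of $\mathcal O(\theta_0)$. Apply Lemma 1. ∎

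## Appendix F: Proof of Theorem 5

By Step 3 of Appendix C or Step 4 of Appendix E, the functions computed on $\mathcal O(\theta_0)$ are dense among those of the architecture.

**Step 1: a path crossing every residual.** For each unit vector $x$, the orbit contains a point with $r(\theta;x)>0$ and a point with $r(\theta;x)<0$. By compactness, finitely many points serve all unit vectors, with a uniform margin. Take a path of free arcs that visits these points and ends at a function within $\varepsilon/4$ of $f'$.

**Step 2: a finite schedule.** Replace each free arc of signed duration $T$ by $n$ stages. A stage starting at $\theta$ runs gradient flow for time $n^{-1/2}$ on the fixed input $\xi(\theta,-T/\sqrt n)$ from (6).

During the stage $\dot r=-\|\nabla_\theta f\|^2r$, so the residual stays equal to $-Tn^{-1/2}(1+O(n^{-1/2}))$. The displacement is therefore $\frac TnV_{\xi(\theta)}(\theta)+O(n^{-3/2})$. For large $n$ the stages track the arc, and all their residuals are $O(n^{-1/2})$.

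Fix such a schedule, with inputs $x^1,\dots,x^J$ and durations $\kappa_1,\dots,\kappa_J$. Replace each $x^j$ by the law $\mu$ conditioned on a small ball $C_j$ around it. Write $G=r\nabla_\theta f$, and let $\gamma$ be the deterministic path that follows
$$\dot\gamma=-\mathbb E\,[\,G(\gamma;x)\mid x\in C_j\,]$$
during stage $j$. By continuous dependence, we can choose $n$ and the balls so that:

- during stage $j$, every pair $(\gamma(\tau),x)$ with $x\in\overline{C_j}$ is regular and has $|r|\le\varepsilon/2$;
- the path ends at a function within $\varepsilon/2$ of $f'$;
- the residual of every nonzero input takes both signs along the path.

By the last property, every input $x$ has a time $\tau(x)$ with $r(\gamma(\tau(x));x)=0$.

**Step 3: the ordering.** Let $\kappa=\sum_j\kappa_j$ and $\Lambda_0=2\kappa/\min_j\mu(C_j)$. Take disjoint groups of sample indices of sizes $\lfloor N\kappa_j/\kappa\rfloor$. With probability tending to one, group $j$ has at least $\lfloor\kappa_j/\eta\rfloor$ points in $C_j$. Reserve the first $\lfloor\kappa_j/\eta\rfloor$ of them. They are an initial segment of an i.i.d. sequence from $\mu(\cdot\mid C_j)$.

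Present the reserved points stage by stage, each advancing a nominal clock by $\eta$. Insert every other sample point $x$ where the nominal time is within $2\eta$ of $\tau(x)$. Inserted points do not advance the clock.

**Step 4: tracking.** Let $\gamma_t$ be the path at the nominal time of step $t$, and let $D_t=\|\theta_t-\gamma_t\|$. Constants below do not depend on $N$. We work until $D_t$ first exceeds a small fixed radius.

For a reserved point of stage $j$,
$$\theta_{t+1}-\gamma_{t+1}=\theta_t-\gamma_t-\eta\zeta_t+O(\eta D_t+\eta^2),$$
where $\zeta_t=G(\gamma_t;x_t)-\mathbb E[G(\gamma_t;x)\mid x\in C_j]$. Rounding at the $J$ stage boundaries adds $O(\eta)$ in total.

The nominal time of the $i$-th reserved point is deterministic. Hence the variables $\zeta_t$, listed in order, are independent, centered and bounded. By Kolmogorov's inequality, the largest norm of a partial sum of the $\eta\zeta_t$ tends to zero in probability.

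For an inserted point, $r$ is Lipschitz in $\theta$ and the gradient is bounded. So $|r_t|=O(D_t+\eta)$, and the step has norm $O(\eta D_t+\eta^2)$. No regularity is needed for these points.

Summing over steps, and using $N\eta^2=\Lambda\eta$, gives
$$D_t\le\omega_N+C\eta\sum_{l<t}D_l,$$
where $\omega_N\to0$ in probability. Grönwall's inequality yields $\max_tD_t\le e^{C\Lambda}\omega_N$. With probability tending to one, the fixed radius is never exceeded, and both conclusions of the theorem follow from Step 2. ∎
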